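\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pe}{\mathbb{P}_{\mathrm e}^{(\mathrm w)}}
\newcommand{\Pf}{\mathbb{P}_{\mathrm f}}

\begin{document}
\title{Invisible Fingerprints for Poisson Flows Through $M/M/1$ Queues: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Packet timings can carry a hidden label that identifies a flow after it crosses a network. Soltani, Goeckel, Towsley, and Houmansadr showed that on the order of $T/\log T$ independent Poisson flows of equal rate can all be labeled invisibly in time $T$ and traced through parallel $M/M/1$ queues with a fixed stability margin. Their proof combines a random walk estimate with capacity theorems for timing channels. We give a short proof that needs neither, and that raises the number of flows to the order of $T$ under the same per-flow error criterion. The sender slows each flow slightly and writes a bit by choosing which half of a time block holds more packets. We also treat their second scenario, where each flow is labeled with probability $p$. For bounded service rates we obtain their exponential number of flows, but with a different constant in the second-order term of the exponent. An example shows that their constant cannot hold in general when each flow is decoded separately.
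\end{abstract}

\section{Introduction}

Encryption conceals what a packet says, but not when it is sent. A party who can delay the packets entering a network can therefore mark a flow, and a partner can look for the mark at the exits. A mark that only signals its own presence is called a watermark, and one that identifies the flow is called a fingerprint. Wang and Reeves~\cite{wang} placed watermarks in inter-packet delays, Pyun et al.~\cite{pyun} placed them in the packet counts of adjacent intervals, and Houmansadr and Borisov~\cite{need} introduced flow fingerprints.

Soltani, Goeckel, Towsley, and Houmansadr~\cite{source} asked how many flows can be fingerprinted with a guarantee of invisibility. In their model, Alice delays the packets of $m$ Poisson flows during $[0,T]$, the warden Willie inspects the result, and Bob must identify each flow after it leaves an $M/M/1$ queue shared with other traffic. Their main theorem~\cite[Theorem~1]{source} says that all the flows can be traced invisibly and reliably when $m=\mathcal{O}(T/W(T))$, where $W(T)\sim\log T$ is the Lambert-W function.

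Their Alice first builds a backlog, and then replaces the timings of the flow by an independent Poisson codeword. The proof needs a first-passage estimate for a random walk to show that the backlog lasts~\cite{poisson}. It needs the coding theorem of Anantharam and Verd\'u~\cite{bits}, extended to shared queues by Liu and Srikant~\cite{liu}, to show that Bob can decode. It then balances the lengths of the two phases. The long version~\cite{long} uses the same steps, and we know of no other proof.

We remove these three steps by letting Alice rearrange the traffic she already has. A slight slowdown lets her see a whole block of packets before she must send any of them. She writes one bit by sending the fuller half of the block either first or second. She is then never short of packets, and the flow stays exactly Poisson. Bob reads the bit by counting, because the gap between the two counts grows with the block length while the queue's effect on them does not. The only queueing formula needed is the mean delay of an $M/M/1$ queue. Theorem~\ref{thm:all} below has the assumptions of~\cite[Theorem~1]{source} and allows $m$ to be proportional to $T$.

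The ingredients are known. The slowdown and its relative entropy bound come from~\cite{poisson,source}. Hiding a fair bit in the order of two i.i.d.\ objects is the stegosystem of Ryabko and Ryabko~\cite{ryabko}, who point out its kinship with von Neumann's method for unbiasing a coin. Reading a bit from the counts in adjacent intervals follows~\cite{pyun}. Our contribution is to combine them: the slowdown makes the exchange causal, and the counts survive the queue.

The second theorem of~\cite{source} concerns flows that are selected at random for fingerprinting. Theorem~\ref{thm:some} proves it with two changes: the service rates are assumed bounded, and the constant in the $\sqrt T$ term of the exponent may depend on the network. We show that the constant has to be changed if Bob decodes each flow separately, as he does in~\cite{source}. The proof of the main theorem does not use this part.

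Section~\ref{sec:model} fixes the model. Section~\ref{sec:all} proves the main theorem, and Section~\ref{sec:some} treats random selection. Section~\ref{sec:disc} discusses the gain, the constant, and two extensions, and Section~\ref{sec:con} concludes.

\section{System Model, Definitions, and Metrics}\label{sec:model}

\subsection{System Model}\label{sec:sys}

We use the model of~\cite{source}. The flows $f_1,\ldots,f_m$ reach Alice as independent Poisson processes of rate $\lambda$. She may delay packets, but may not create, drop, or reorder them. Willie sees the times of all her releases in $[0,T]$.

Flow $f_i$ then enters a work-conserving, first-in-first-out (FIFO) queue $q_i$ with exponential service times of rate $\mu_i$. The queue also serves interfering Poisson traffic of rate $\lambda_i'$. At time $0$ it is either empty or in equilibrium. The flows, the interfering traffic, the service times, and the initial states are independent. There is a constant $\nu$ such that
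\begin{equation}\label{eq:nu}
\mu_i-\lambda_i'\ge\nu>\lambda\qquad\text{for all } i,
\end{equation}
and we put $C=\lambda\log(\nu/\lambda)$. With $\nu=\min_i(\mu_i-\lambda_i')$ this is the constant $C$ of~\cite{source}, and \eqref{eq:nu} says that it is positive, as the results there require. Logarithms are natural.

Bob sees the departure times of each flow in $[0,T]$, but not which input it came from. Before time $0$, Alice and Bob share a random codebook of fingerprints. Willie knows their scheme but not the codebook. As in~\cite{source}, probabilities include the draw of the codebook.

\subsection{Definitions}

Let $\PP_1$ be the law of Willie's observations when Alice runs her scheme, and $\PP_0$ their law when she does nothing. Let $\Pe$ be the average of the false alarm and missed detection probabilities of his best test. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
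\Pe\ge\frac12-\sqrt{\frac18\,\mathcal D(\PP_1\|\PP_0)},
\end{equation}
where $\mathcal D$ is relative entropy.

\begin{definition}[Invisibility]
Fingerprinting is \emph{invisible} if, for each $\epsilon>0$, Alice can ensure $\Pe\ge\frac12-\epsilon$ for all large $T$.
\end{definition}

\begin{definition}[Reliability]
A flow chosen for fingerprinting \emph{fails} if Alice has no fingerprint for it, lacks a packet needed to embed the fingerprint, or Bob does not recover the fingerprint. Let $\Pf$ be the probability of this event. Fingerprinting is \emph{reliable} if, for each $\zeta>0$, Alice and Bob can ensure $\Pf\le\zeta$ for every such flow and all large $T$.
\end{definition}

\section{Scenario 1: Every Flow Carries a Fingerprint}\label{sec:all}

Here Alice fingerprints all $m$ flows. Since $T/W(T)=o(T)$, the following statement contains~\cite[Theorem~1]{source}, whatever the implied constant there.

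\begin{thm}\label{thm:all}
In the model of Section~\ref{sec:sys}, for all $\epsilon,\zeta>0$ there is $c=c(\epsilon,\zeta,\lambda,\nu)>0$ such that, whenever $1\le m\le cT$, Alice can fingerprint all $m$ flows with $\Pe\ge\frac12-\epsilon$ and with $\Pf\le\zeta$ for every flow. In particular, any $m=\mathcal O(T/W(T))$ flows can be traced invisibly and reliably.
\end{thm}

\begin{proof}
\textbf{Construction}: Let $n\ge2$ be an integer, to be chosen at the end. The fingerprints $s_1,\ldots,s_m$ are independent uniform words in $\{+1,-1\}^n$. Cut $(T/2,T]$ into $n$ blocks of length $\ell=T/(2n)$, and cut each block into two halves. Alice computes the release times of $f_i$ in two steps.
\begin{enumerate}
\item \emph{Stretch.} She replaces each arrival time $t$ by $t/(1-1/n)$.
\item \emph{Exchange.} If the halves of block $k$ contain different numbers of stretched times, she translates their two patterns so that the fuller one comes first when $s_{ik}=+1$ and second when $s_{ik}=-1$. If the numbers are equal, she leaves the block alone.
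\end{enumerate}
She sends the packets at the resulting times, in their original order.

She can always do so. Stretching only delays packets. Moreover, a packet whose stretched time lies in a block $(b,b+\ell]$ has arrived by time
\[
(1-1/n)(b+\ell)\le b+\ell-b/n\le b,
\]
because $b\ge T/2=n\ell$. Thus she holds all the packets of a block when it begins.

For each block, Bob writes $+1$ if he receives more packets in the first half than in the second, and $-1$ otherwise. He outputs the fingerprint nearest to this word in Hamming distance.

\textbf{Analysis}: (\emph{Invisibility}) A stretched flow is Poisson with rate $(1-1/n)\lambda$, so the patterns in its half-blocks are i.i.d. Given the unordered pair of patterns in a block, the two orders are therefore equally likely. This remains true after the exchange, since the order is either untouched or set by an independent fair bit. Different blocks use independent patterns and bits. Hence the released flows are independent Poisson processes of rate $(1-1/n)\lambda$.

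A flow with $N$ packets in $[0,T]$ thus has likelihood ratio $(1-1/n)^Ne^{\lambda T/n}$. Using $\log(1-x)\le-x$, we get
\begin{equation}\label{eq:kl}
\mathcal D(\PP_1\|\PP_0)=m\lambda T\left[\Big(1-\frac1n\Big)\log\Big(1-\frac1n\Big)+\frac1n\right]\le\frac{m\lambda T}{n^2}.
\end{equation}

(\emph{Reliability}) Only Bob can cause a failure. Fix $i$, and let $Q(t)$ be the number of packets of $f_i$ in $q_i$ at time $t$. Add independent Poisson packets to restore the rate of $f_i$ to $\lambda$, and give the queue an equilibrium initial state if it started empty. This makes it a stationary $M/M/1$ queue, with mean delay $1/(\mu_i-\lambda_i'-\lambda)$. Extra packets in a FIFO queue can only delay the others, so Little's law gives
\begin{equation}\label{eq:little}
\EE\,Q(t)\le\kappa:=\frac{\lambda}{\nu-\lambda}\qquad\text{for all } t\in[0,T].
\end{equation}

Consider a block with endpoints $t_0,t_2$ and midpoint $t_1$. The numbers $A$ and $B$ of packets released in its halves are independent Poisson variables with mean $h=(1-1/n)\lambda T/(4n)$. Since packets are conserved, Bob's two counts are
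\[
A+Q(t_0)-Q(t_1)\qquad\text{and}\qquad B+Q(t_1)-Q(t_2).
\]
He therefore reads the right bit whenever $|A-B|>Q(t_0)+2Q(t_1)+Q(t_2)$. By a union bound, \eqref{eq:little}, and Markov's inequality, the bit is wrong with probability at most
\[
\eta(h):=\PP\big(|A-B|\le h^{1/4}\big)+4\kappa h^{-1/4}.
\]
As $h\to\infty$, $(A-B)/\sqrt{2h}$ tends in law to a standard normal variable, so $\eta(h)\to0$.

By Markov's inequality again, Bob's word is at distance at least $n/4$ from $s_i$ with probability at most $4\eta(h)$. For $j\ne i$, the word $s_j$ is independent of Bob's word, so their distance is binomial with mean $n/2$ and variance $n/4$. By Chebyshev's inequality, it is at most $n/4$ with probability at most $4/n$. If none of these events occurs, Bob outputs $s_i$. Hence
\begin{equation}\label{eq:fail}
\Pf\le4\eta(h)+\frac{4m}{n}.
\end{equation}

(\emph{Number of flows}) Take $n=\lceil\sqrt{m\lambda T}/\epsilon\rceil$. As $m/T\to0$ with $m\ge1$, we have $n\to\infty$, $n/T\to0$, and $m/n\to0$. Thus $h\to\infty$, and the right side of~\eqref{eq:fail} tends to $0$. So there is $c>0$ such that $m/T\le c$ implies $n\ge2$ and $\Pf\le\zeta$. Finally, \eqref{eq:kl} is at most $\epsilon^2$, and \eqref{eq:pinsker} gives $\Pe\ge\frac12-\epsilon$.
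\end{proof}

\section{Scenario 2: Flows Are Selected Independently With Probability $p$}\label{sec:some}

Now Alice fingerprints each flow independently with probability $p$. The second theorem of~\cite{source} asserts invisibility and reliability for
\begin{equation}\label{eq:mp}
m=\frac{e^{2CT-\sqrt{CT\alpha}}}{2\epsilon^2},\qquad p=\epsilon^2e^{-CT},
\end{equation}
with $\alpha=(2\,\mathrm{erf}^{-1}(1-\zeta))^2$. We prove it for all sufficiently large constants $\alpha$, but not for that value; see Section~\ref{sec:const}. To reach the exponent $C$ we use Poisson codewords, as in~\cite{source}, and the decoder studied by Sundaresan and Verd\'u~\cite{robust}, which we analyze directly. A short silence replaces the slowdown.

\begin{thm}\label{thm:some}
In the model of Section~\ref{sec:sys}, suppose also that $\mu_i\le\bar\mu$ for all $i$. For each $\zeta>0$ there is $a=a(\zeta,\lambda,\nu,\bar\mu)$ such that, for each $\epsilon>0$ and all large $T$, Alice and Bob can achieve $\Pe\ge\frac12-\epsilon$ and $\Pf\le\zeta$ for every selected flow, provided that
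\begin{equation}\label{eq:cond}
mp\le e^{CT-a\sqrt T}\qquad\text{and}\qquad mp^2\le\epsilon^2e^{-a\sqrt T}.
\end{equation}
In particular, \eqref{eq:mp} is admissible for every fixed $\alpha\ge a^2/C$. The number of selected flows is then $(\frac12+o(1))e^{CT-\sqrt{CT\alpha}}$ with probability tending to one.
\end{thm}

\begin{proof}
\textbf{Construction}: Put $\beta=\sqrt{6/(\lambda\zeta)}$, $w=\beta\sqrt T$, $\tau=T-w$, and $\rho=\lambda/\nu$. Alice makes her selection when the codebook is drawn. Each selected flow gets its own codeword, an independent Poisson counting process $x$ of rate $\lambda$ on $[0,\tau]$, so she never lacks a fingerprint.

On a selected flow she sends nothing during $[0,w]$, and then sends a packet at time $w+t$ for each jump $t$ of $x$. If her buffer is empty at any time from $w$ on, she gives up and forwards later packets as they arrive.

Let $y(t)$ count the packets that Bob receives on a link during $(w,w+t]$. He outputs the codeword with the largest score $\Lambda_\tau(x,y)$, where
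\[
\Lambda_t(x,y)=\one\{x\ge y\text{ on }[0,t]\}\;\rho^{-y(t)}\exp\Big(\lambda t-\nu\int_0^t\one\{x(u)>y(u)\}\,du\Big).
\]

\textbf{Analysis}: (\emph{Invisibility}) After time $w$, a selected flow follows one Poisson process up to a stopping time, and then follows another of the same rate. By the strong Markov property, it is Poisson with rate $\lambda$ on $(w,T]$. The likelihood ratio of a single link is therefore
\[
1-p+p\,e^{\lambda w}\,\one\{\text{no packet in }[0,w]\}.
\]
Its variance under $\PP_0$ is $p^2(e^{\lambda w}-1)$, and this bounds the relative entropy of the link because $\log z\le z-1$. The links are independent, so $\mathcal D(\PP_1\|\PP_0)\le mp^2e^{\lambda w}\le\epsilon^2$ if $a\ge\lambda\beta$. Now apply~\eqref{eq:pinsker}.

(\emph{Reliability}) Fix a selected flow $f_i$, with arrival count $F$ and codeword $x$. Until Alice gives up, her buffer at time $w+t$ holds $F(w+t)-x(t)$ packets. This is a martingale with mean $\lambda w$ and variance at most $2\lambda T$. By Kolmogorov's inequality, she gives up with probability at most $2\lambda T/(\lambda w)^2=\zeta/3$. At that cost, we may analyze the system in which all of $x$ is fed to the queue.

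First consider another codeword $x'$, which is independent of $y$. Fix $y$, and for $k\ge0$ let
\[
g_k(t)=\EE\big[\Lambda_t(x',y)\,\one\{x'(t)-y(t)=k\}\big].
\]
Between jumps of $y$ we have $g_0'=0$ and $g_k'=\lambda g_{k-1}-\nu g_k$ for $k\ge1$. At a jump of $y$, $g_k$ is replaced by $g_{k+1}/\rho$. Both evolutions preserve termwise inequalities and fix the sequence $(\rho^k)$. Since $g_k(0)=\one\{k=0\}\le\rho^k$, it follows that $g_k(\tau)\le\rho^k$, and so
\begin{equation}\label{eq:wrong}
\EE\,\Lambda_\tau(x',y)\le\frac1{1-\rho}.
\end{equation}

Next consider the true codeword. Add packets as in the proof of~\eqref{eq:little}, now filling the silence $[0,w]$, to obtain a stationary queue. Its count $Q^*(t)$ of packets of $f_i$, including the added ones, is at least $Q(t)$. The packets present at time $0$ have left by time $w$, except with probability at most $e^{-(\nu-\lambda)w}$. When they have, $x(t)-y(t)=Q(w+t)\ge0$, and hence
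\begin{equation}\label{eq:true}
\log\Lambda_\tau(x,y)\ge\big(x(\tau)-Q^*(T)\big)\log\frac1\rho+\lambda\tau-\nu U,
\end{equation}
where $U=\int_w^TI_t\,dt$ and $I_t=\one\{Q^*(t)>0\}$.

We need the mean and variance of $U$. With $r=(\lambda+\lambda_i')/\mu_i$, the stationary queue holds $k$ packets with probability $(1-r)r^k$. Each of them is independently an interfering packet with probability $\lambda_i'/(\lambda+\lambda_i')$. Thus
\[
\EE I_t=1-\frac{1-r}{1-\lambda_i'/\mu_i}=\frac{\lambda}{\mu_i-\lambda_i'}\le\rho,
\qquad\text{so}\qquad \nu\,\EE U\le\lambda\tau .
\]
For the variance, start a second queue at time $s$ in an independent stationary state, and feed it the same packets and service times from then on. Its indicator $I_t'$ has the law of $I_t$ and is independent of $I_s$. The two queues agree after the time $s+H$ at which the one with more work first empties. Hence, for $t>s$,
\[
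\mathrm{Cov}(I_s,I_t)=\EE[I_s(I_t-I_t')]\le\PP(H>t-s).
\]
The stationary workload has mean $r/(\mu_i(1-r))$, and a queue with workload $v$ empties in mean time $v/(1-r)$. Therefore $\EE H\le2\bar\mu/(\nu-\lambda)^2$, and $\mathrm{Var}\,U\le2\tau\,\EE H\le4\bar\mu T/(\nu-\lambda)^2$.

Also, $x(\tau)$ has mean and variance $\lambda\tau$, and $\EE Q^*(T)\le\kappa$. By the inequalities of Chebyshev and Markov, there is $K=K(\zeta,\lambda,\nu,\bar\mu)$ such that, for large $T$, the right side of~\eqref{eq:true} exceeds $C\tau-K\sqrt T$ with probability at least $1-\zeta/3$.

Set $a=\max\{\lambda\beta,\ C\beta+K+1\}$. The number of other codewords is independent of $y$ and has mean at most $mp$. By~\eqref{eq:wrong} and~\eqref{eq:cond}, one of them scores at least $e^{C\tau-K\sqrt T}$ with probability at most $e^{-\sqrt T}/(1-\rho)$. Altogether, for large $T$,
\[
\Pf\le\frac{2\zeta}3+e^{-(\nu-\lambda)w}+\frac{e^{-\sqrt T}}{1-\rho}\le\zeta .
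\]

(\emph{Number of flows}) The values~\eqref{eq:mp} give $mp=\frac12e^{CT-\sqrt{CT\alpha}}$ and $mp^2=\frac12\epsilon^2e^{-\sqrt{CT\alpha}}$. They satisfy~\eqref{eq:cond} when $\alpha\ge a^2/C$, also after $m$ is rounded down. The number of selected flows is binomial with mean $mp\to\infty$, so its ratio to $mp$ tends to one in probability.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Source of the gain in Scenario 1}

The bound~\eqref{eq:kl} lets Alice hold a backlog of order $\sqrt{T/m}$ packets per flow. In~\cite{source}, that backlog must absorb the difference of two independent Poisson processes for the duration of a codeword, which is of order $\log m$. This takes order $\sqrt{\log m}$ packets and leads to the condition $m\log m=\mathcal O(T)$. Our exchange preserves the number of packets in every block, so nothing accumulates from one block to the next, and a large constant delay suffices. We do not claim that order $T$ is optimal.

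\subsection{The constant in Scenario 2}\label{sec:const}

The proof of~\cite[Theorem~2]{source} applies a coding theorem for fixed rates below $C$ at a rate that tends to $C$. In that regime, fluctuations of order $\sqrt T$ matter; see~\cite{budget} for sharp results on a single queue. A standard volume argument shows that they can exceed the margin left in~\eqref{eq:mp}.

\begin{fact}
Let $\lambda=1$, $\lambda_i'=0$, and $\mu_i=\mu=e^{20}$, with the queues initially empty, so that $C=20$. Let $\zeta=0.05$, and take $m,p$ from~\eqref{eq:mp} with $\alpha=(2\,\mathrm{erf}^{-1}(1-\zeta))^2$. Suppose that the selection is independent of the traffic, and that Bob applies one decoding rule to each output flow separately. Then, for large $T$, no scheme has $\Pf\le\zeta$ for every selected flow.
\end{fact}

\begin{proof}
Here $\alpha<8$, so $\sqrt{C\alpha}<13$. With probability tending to one, at least $e^{20T-13\sqrt T}$ flows are selected. Condition on such a selection, on the codebook, and on any randomness of Bob's.

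For a selected flow with service times $S_1,S_2,\ldots$, let $E$ be the event that at most $T-\sqrt T$ packets reach Alice and that $\mu(S_1+\cdots+S_k)\ge k-4\sqrt T$ for all $k\le T$. The central limit theorem and Kolmogorov's inequality give $\PP(E)\ge0.158-1/16>0.09$ for large $T$.

Given the release times, a feasible pattern of $k$ departures in $[0,T]$ has density $\mu^ke^{-\mu V}$, where $V$ is the server's busy time in $[0,T]$. Since $V\ge S_1+\cdots+S_k$, on $E$ the observed pattern has density at most $e^{19k+4\sqrt T}\le e^{19T-15\sqrt T}$. The space of all patterns has volume $\sum_kT^k/k!=e^T$, and Bob's decision regions are disjoint. Hence the probabilities of ``$E$ and success'' sum to at most $e^{20T-15\sqrt T}$ over the selected flows, and their average is at most $e^{-2\sqrt T}$. The average failure probability is thus at least $0.09-o(1)>\zeta$.
\end{proof}

\subsection{Extension to distinct rates}

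Theorem~\ref{thm:all} holds with the same scheme when the rates $\lambda_i$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ and $\mu_i-\lambda_i'-\lambda_i\ge\theta$ for a fixed $\theta>0$. Use $\lambda_+$ in the bound~\eqref{eq:kl} and in the choice of $n$, and take $\kappa=\lambda_+/\theta$. The half-block means are at least $(1-1/n)\lambda_-T/(4n)$, so they still tend to infinity uniformly.

\subsection{Extension of the network}

The proof of Theorem~\ref{thm:all} uses three properties of the network. It conserves the packets of each flow. When a flow is Poisson with rate at most $\lambda$, the mean number of its packets in transit is bounded by a constant $\kappa$. The output of each flow is independent of the other flows' fingerprints. The theorem therefore holds for any network with these properties, with $c$ depending on $\kappa$ in place of $\nu$. One example is an initially empty network that gives the packets i.i.d.\ delays of finite mean, even though it reorders them.

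\section{Conclusion}\label{sec:con}

Stretching a Poisson flow and exchanging half-blocks embeds a fingerprint that Alice can always produce and Bob can read by counting. This proves the main theorem of~\cite{source} without a capacity theorem or a random walk, and improves its $T/\log T$ flows to order $T$. For randomly selected flows and bounded service rates, a direct argument traces $e^{CT-\mathcal O(\sqrt T)}$ flows, with an implied constant that depends on the network and on the reliability level.

\end{document}
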